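\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\Vin}{\mathcal V^{\mathrm{in}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Fourth-order preconditioning of semismooth Newton systems for elliptic
control problems on uniformly refined meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each step of a semismooth Newton method for a box-constrained linear-quadratic
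control problem inverts a principal submatrix of the reduced Hessian. For linear
elements of size $h$ and regularization parameter $\beta$, the two-grid
preconditioner of Dr\u{a}g\u{a}nescu is within spectral distance
$O(\sqrt h/\beta)$ of the inverse when the inactive set is regular. We obtain
$O(h^4/\beta)$, twice the order of the discretization, for every inactive set.
We assume that the state equation is symmetric and elliptic on a polygon or
polyhedron, that the mesh is a uniform refinement of an initial mesh on whose
elements the coefficients are smooth, and that the stiffness matrix is available.
The coarse problem has a prescribed fraction of the unknowns, and no
$H^2$-regularity is needed. The order is best possible among coarse-space
corrections of $\beta^{-1}I$. The same construction gives order $4s$ for the
$s$-th power of the elliptic operator, and any fixed order for the backward heat
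equation. For $H^2$-regular elliptic problems we also give a fourth-order
multigrid preconditioner. Its coarsest mesh size is a small multiple of
$\beta^{1/4}$, and apart from the solves on that mesh its cost is linear in the
number of unknowns.
\end{abstract}

\section{Introduction}
We study preconditioners for the linear systems produced by semismooth Newton
methods (SSNMs) for the problem
\begin{equation}\label{eq:prob}
\min_{u\in L^2(\Omega)}\ \tfrac12\|Ku-y_d\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2,
\qquad u_a\le u\le u_b\ \text{ a.e.},
\end{equation}
where $\beta>0$ and $K$ is a smoothing operator. The principal example is the
solution operator of an elliptic equation. Others are the solution operator of a
fractional diffusion equation and the time-$t_*$ map of a heat equation. Let $K_j$
be a discretization of $K$ by continuous linear elements of size $h$. A Newton
step has to invert a principal submatrix $G$ of $K_j^*K_j+\beta I$, selected by
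the current inactive set. Since a product with $G$ costs two fine-grid PDE solves,
one wants an approximate inverse that avoids such solves and whose spectral
distance to $G^{-1}$ tends to zero quickly with $h$.

Without the bounds on $u$, multilevel methods for \eqref{eq:prob} were developed
by King \cite{King}, Rieder \cite{Rieder}, and Hanke and Vogel \cite{HV}.
Dr\u{a}g\u{a}nescu and Dupont \cite{DD} introduced the spectral distance and
obtained the bound $Ch^2/\beta$. This is called optimal order, because $2$ is the
order of the discretization. Barker and Dr\u{a}g\u{a}nescu \cite{BD} extended the
method to algebraic hierarchies with Galerkin coarse stiffness matrices. For
$K=(-\Delta)^{-s}$, $0<s<1$, on convex domains, Antil, Dr\u{a}g\u{a}nescu and
Green \cite{ADG} proved the bound $Ch^{2s-\varepsilon}/\beta$ and conjectured the
exponent $\min(4s,2)$ for their preconditioner.

With the bounds, the published rates are lower. The main theorem of
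Dr\u{a}g\u{a}nescu \cite{D}, which is our starting point, gives
\begin{equation}\label{eq:old}
C\beta^{-1}\bigl(h^2+\sqrt{\mu}\,\bigr),
\end{equation}
provided this quantity is small. Here $\mu$ is the measure of a layer along the
boundary of the inactive set. It is of order $h$ for regular sets and can be of
order one otherwise. The theorem assumes uniform quadrature weights, that $K$ and
$K^*$ map $L^2$ to $H^2$, that $K_j$ approximates $K$ to order $h^2$ in $L^2$ and
$h$ in $H^1$, and a uniform $L^\infty$-bound \cite[Condition 2.1]{D}. For
piecewise constant controls, Dr\u{a}g\u{a}nescu and Saraswat \cite{DS} reached
$C\beta^{-1}(h+\mu)$ with non-conforming coarse spaces. Preconditioners for the
unreduced Newton system, such as those of \cite{PST}, aim at bounded iteration
counts and not at a vanishing spectral distance.

We show that for elliptic problems the order of the discretization is not the
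limit. Assume that the operator is symmetric, that the mesh is a uniform
refinement of an initial mesh, and that the coefficients are smooth on each initial
element. We construct a two-grid preconditioner $S$, whose coarse problem has any
prescribed fraction of the unknowns once $h$ is small, such that
\begin{equation}\label{eq:new}
d_\sigma(G^{-1},S)\le\ln\bigl(1+Ch^4/\beta\bigr)
\end{equation}
for all $\beta>0$ and all inactive sets, and we prove a matching lower bound
(Theorem~\ref{thm:main}). Reentrant corners and jumps of the coefficients are
allowed. The theorem also covers the fractional and parabolic examples, with
order $4s$ and arbitrary order, respectively. For $H^2$-regular elliptic problems
we retain the fourth order with a multigrid preconditioner of linear cost, apart
from solves on a coarsest mesh that depends on $\beta$ but not on $h$
(Theorem~\ref{thm:mg}). The two-dimensional Poisson control problem used as a test
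in \cite{D} satisfies the hypotheses of both theorems.

An $O(h^2)$ error in $K_j$ leads by direct perturbation to the distance
$O(h^2/\sqrt\beta)$, and \eqref{eq:new} is the square of this. The gain comes from
approximating the \emph{discrete} state equation, including its discretization
error, by a Galerkin method of high order. Unlike \cite{D}, we therefore do not
treat $K_j$ as a black box: we use its stiffness matrix. Section~\ref{sec:rem}
shows that some fine-grid information is necessary for any order above two.

Several ingredients are known. Restricting coarse functions to the inactive nodes
is Kornhuber's truncation \cite{Ko}. Polynomials on aggregates of nodes are the
tentative coarse spaces of smoothed aggregation \cite{VMB}; see also \cite{PFH}.
Full resolution near the singular set, with high degree away from it, is the idea
of boundary-concentrated elements \cite{KM}. Interior estimates for difference
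quotients go back to \cite{TW,NS}. The doubling of Galerkin orders is familiar
from eigenvalue problems; see \cite{MP} for a fourth-order result with
operator-adapted coarse spaces. The Newton-type recursion over levels comes from
\cite{DD}. What we add is a sparse coarse model that reproduces the $m$-th power
of the discrete solution operator to order $h^{2m}$ without global regularity, a
way to apply such a model at linear cost for $m=2$, and the resulting
preconditioners.

Section~\ref{sec:main} describes the setting, the preconditioners and the results.
The two-grid and multigrid theorems are proved in Sections~\ref{sec:tg}
and~\ref{sec:mg}. Section~\ref{sec:rem} discusses black-box operators, and
Section~\ref{sec:concl} concludes. Appendix~\ref{sec:app} proves the interior
estimate.

\section{Problem formulation and main results}\label{sec:main}

\subsection{Notation and discrete problem formulation}
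Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or
polyhedron with nested conforming meshes $\T_0,\T_1,\dots$, either simplicial or
rectangular. Let $\V_i\subset H_0^1(\Omega)$ be the space of continuous piecewise
linear, respectively multilinear, functions on $\T_i$, with $N_i=\dim\V_i\ge1$.
Put $h_i=2^{-i}$. The fine level is $j$, and we abbreviate $\V=\V_j$, $N=N_j$,
$h=h_j$. A \emph{node} is an interior vertex $x$ of $\T_j$, and $\varphi_x$ is its
nodal basis function. As in \cite{D}, the cost functional is discretized with the
lumped inner product
\[
\ip uv=\sum_x w_x\,u(x)v(x),\qquad w_x=\int_\Omega\varphi_x .
\]
Its norm $\|\cdot\|$ is uniformly equivalent to the $L^2$-norm on $\V$. Adjoints,
operator norms and inequalities between operators refer to this product, and to
the Euclidean product on coefficient spaces. Let
\[
a(v,z)=\int_\Omega\kappa\nabla v\cdot\nabla z+\kappa_0vz,\qquad
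\|v\|_A=a(v,v)^{1/2},
\]
and define $A$ and $T=A^{-1}$ on $\V$ by $\ip{Av}z=a(v,z)$. Let $B$ be either the
identity or the mass operator, given by $\ip{Bu}z=\int_\Omega uz$.

\begin{condition}\label{cond}
\leavevmode
\begin{enumerate}
\item[{[a]}] \emph{Uniform refinement.} Each $\tau\in\T_0$ is the image under an
affine map $F_\tau$ of $\hat\tau=[0,1]^d$ or of
$\hat\tau=\{0\le\xi_1\le\dots\le\xi_d\le1\}$. On $\tau$, the mesh $\T_i$ is the
image of the cubic mesh with vertices $h_i\mathbb Z^d$, respectively of its
standard Kuhn triangulation.
\item[{[b]}] \emph{Coefficients.} The matrix $\kappa$ is symmetric and uniformly
positive definite, and $\kappa_0\ge0$. Both are $C^\infty$ up to the boundary on
each element of $\T_0$.
\item[{[c]}] \emph{Smoothing operator.} $K_j=f(T)B$, where $f(0)=0$ and either
\begin{enumerate}
\item[(E)] $f(t)=t^s$ with $s>0$; then we put $m=\max(2,\lceil2s\rceil)$ and
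$\nu=4s$; or
\item[(P)] $f(t)=e^{-t_*/t}$ with $t_*>0$; then $m\ge2$ is any fixed integer and
$\nu=2m$.
\end{enumerate}
\end{enumerate}
\end{condition}

Part [a] describes the usual refinement by halving all edges, with Freudenthal's
rule for tetrahedra. The initial simplicial mesh may be unstructured. Case (E) with
$s=1$ and the mass operator $B$ is the standard finite element solution operator.
With $B=I$, cases (E) and (P) are the lumped-mass discretizations of the spectral
fractional problem and of the heat equation, the latter exact in time.

Condition~\ref{cond} is in force except in Section~\ref{sec:rem}. Constants
$c,C>0$ may depend on $\Omega$, $\T_0$, $\kappa$, $\kappa_0$, $f$ and $m$, but
never on a level, on $\beta$ or on the inactive set. We have
$ch_i^{-d}\le N_i\le Ch_i^{-d}$. By norm equivalence and the Poincar\'e and
inverse inequalities,
\begin{equation}\label{eq:basic}
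cI\le A\le Ch^{-2}I,\qquad cI\le B=B^*\le CI .
\end{equation}

\subsection{The linear systems}
When the bounds are imposed at the nodes, the SSNM is the primal-dual active set
method \cite{HIK}. Each iteration fixes the control at the active nodes. The
remaining values solve a system with the operator
\begin{equation}\label{eq:G}
G=\beta I+PK_j^*K_jP^*=\beta I+PBf(T)^2BP^*\qquad\text{on }\Vin;
\end{equation}
see \cite[Section 2]{D}. Here $\Vin$ is spanned by the $\varphi_x$ of the inactive
nodes, $P:\V\to\Vin$ sets the active values to zero, and $P^*$ is the inclusion.
We allow any nonempty set of inactive nodes.

\subsection{The two-grid preconditioner}

\subsubsection{Construction of the coarse spaces}
Let $\Sigma$ be the union of the boundaries of the elements of $\T_0$. Fix a
vector $\zeta$ that is parallel to no face of any of the meshes. An element
$\omega\in\T_i$, $i\le j$, \emph{owns} the node $x$ if
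$x+\varepsilon\zeta\in\omega$ for all small $\varepsilon>0$. Each node has exactly
one owner in $\T_i$, and the parent of that owner owns it in $\T_{i-1}$.

Let $c_0\in(0,1]$ be a small constant, to be fixed in Section~\ref{sec:tg}. Let
$L$ be the largest integer $l\ge0$ with $8^lh\le c_0$, or $L=0$ if there is none.
For $0\le l\le L$, call $\omega\in\T_{j-l}$ \emph{deep} if
$\dist(\omega,\Sigma)\ge4^{-l}$, and define
\[
\W_l=\left\{v\in\V:\ \begin{array}{l}
\text{on the nodes owned by any one deep }\omega\in\T_{j-l},\\
v\text{ agrees with a polynomial of degree at most }2m-1\end{array}\right\}.
\]
The polynomials of different elements are unrelated, and the values at all other
nodes are free. The space $\W_l$ depends neither on $\beta$ nor on the inactive
set. We write $n_l=\dim\W_l$.

\subsubsection{Matrix form of the preconditioner}
The nodes split into \emph{aggregates}: the sets owned by deep elements, and the
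remaining single nodes. Choose an orthonormal basis of $\W_l$ in which each member
vanishes at all nodes outside one aggregate. Let $J_l:\R^{n_l}\to\V$ be the
corresponding isometry, and put
\[
\mathbf A_l=J_l^*AJ_l,\qquad \mathbf F=f(\mathbf A_l^{-1})^2,\qquad
U=PBJ_l,\qquad \mathbf D=U^*U .
\]
Thus $\mathbf A_l$ is the coarse stiffness matrix, and $\mathbf D$ is a coarse mass
matrix of the inactive set. The preconditioner is $M_l=\beta I+U\mathbf FU^*$.
Direct multiplication shows that its inverse is
\begin{equation}\label{eq:S}
S_l=\beta^{-1}\bigl(I-U(\beta\mathbf I+\mathbf F\mathbf D)^{-1}\mathbf FU^*\bigr).
\end{equation}
The inner inverse exists because $\mathbf F\mathbf D$ has nonnegative eigenvalues.
For $f(t)=t$, the matrix between $U$ and $U^*$ is
$(\beta\mathbf A_l^2+\mathbf D)^{-1}$. Applying $S_l$ takes two transfers of
$O(N)$ operations and one coarse solve with $n_l$ unknowns. No fine-grid PDE is
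solved, either in the setup or in the application.

\subsubsection{Spectral distance estimation}
For self-adjoint positive definite $X,Y$ the spectral distance \cite{DD} is
\[
d_\sigma(X,Y)=\sup_{u\ne0}\left|\ln\frac{\ip{Xu}u}{\ip{Yu}u}\right|.
\]
It is a metric, it satisfies $d_\sigma(X^{-1},Y^{-1})=d_\sigma(X,Y)$, and it equals
the largest $|\ln\lambda|$ over the eigenvalues $\lambda$ of $Y^{-1}X$. The paper
\cite{D} works with a nonsymmetric extension of $d_\sigma$ in the $L^2$-product.
We do not need it, since $G$ and our preconditioners are self-adjoint in the
lumped product.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond}.
\begin{enumerate}
\item[(i)] For $0\le l\le L$, every $\beta>0$ and every inactive set,
\begin{equation}\label{eq:main}
n_l\le C4^{-l}N,\qquad
d_\sigma(G^{-1},S_l)\le\ln\Bigl(1+C\,\frac{(64^lh)^\nu}{\beta}\Bigr).
\end{equation}
In particular, for each $\theta\in(0,1)$ there is an $l$, independent of $j$, such
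that for all sufficiently large $j$ we have $n_l\le\theta N$ and
$d_\sigma(G^{-1},S_l)\le\ln(1+C_\theta h^\nu/\beta)$.
\item[(ii)] In case \textup{(E)}, every self-adjoint positive definite $S$ on $\Vin$
with $\operatorname{rank}(S-\beta^{-1}I)<\dim\Vin$ satisfies
\[
d_\sigma(G^{-1},S)\ge\ln\bigl(1+c\,h^{4s}/\beta\bigr).
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:tg}.

\begin{remark}\label{rem:const}
For the elliptic problem $\nu=4$, which gives \eqref{eq:new}. If there are more
than $n_l$ inactive nodes, then (ii) applies to $S_l$. For fixed $l$, its spectral
distance is then determined up to the constant multiplying $h^4/\beta$. Our bound
on the constant is $C_\theta\le C\theta^{-3\nu}$, and we have not tried to
optimize it.
\end{remark}

\subsection{The multigrid preconditioner}\label{ssec:mg}
We now take $f(t)=t$, so that $m=2$, and replace all exact solves above a coarsest
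mesh by iterations. We assume in addition that
\begin{equation}\label{eq:reg}
y\in H_0^1(\Omega),\quad a(y,z)=\int_\Omega gz\ \ \forall z\in H^1_0(\Omega)
\quad\Longrightarrow\quad \|y\|_{H^2}\le C\|g\|_{L^2}.
\end{equation}
This is the smoothing hypothesis of \cite{D}.

Proposition~\ref{prop:That} constructs two kinds of self-adjoint approximations of
$T$ by symmetrized full multigrid sweeps. The operators $\widehat T_i$,
$0\le i\le j$, use the spaces $\V_i\supset\dots\supset\V_0$. The more accurate
operator $\widehat T$ uses $\W_0\supset\dots\supset\W_L$. Put
\[
G_i=\beta I+PB\widehat T_i^{\,2}BP^*,\qquad
\widehat G=\beta I+PB\widehat T^{\,2}BP^* .
\]

\begin{algorithm}[Operator form of the preconditioner $Z$]\label{alg}
Given a coarsest level $i_0\le j$:
\begin{enumerate}
\item $Z_{i_0}=G_{i_0}^{-1}$;
\item $Z_i=2Z_{i-1}-Z_{i-1}G_iZ_{i-1}$ for $i=i_0+1,\dots,j$;
\item $Z=2Z_j-Z_j\widehat GZ_j$.
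\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:mg}
Assume Condition~\ref{cond} with $f(t)=t$, and \eqref{eq:reg}. There is
$\delta>0$, independent of $j$, $\beta$ and the inactive set, with the following
property. If $0\le i_0\le j$ and $h_{i_0}^2\le\delta\sqrt\beta$, then $Z$ is
self-adjoint and positive definite, and
\[
d_\sigma(G^{-1},Z)\le C\,h^4/\beta .
\]
Once the level matrices are assembled, an application of $Z$ takes at most $CN$
arithmetic operations and $2^{j-i_0+1}$ solves with one matrix of order $N_{i_0}$.
\end{theorem}

The count $CN$ includes all the approximate PDE solves. The smallest admissible
$i_0$ has $N_{i_0}\le C(1+\beta^{-d/4})$, and $2^{j-i_0}\le CN^{1/d}$. For fixed
$\beta$, a single application of $Z$ therefore costs $O(N)$ and solves the Newton
system with relative error $O(h^4)$ in the $G$-norm.

\section{Analysis of the two-grid preconditioner}\label{sec:tg}
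Let $\Pi_l=J_lJ_l^*$ and $R_l$ be the projectors onto $\W_l$ that are orthogonal
for $\ip\cdot\cdot$ and for $a(\cdot,\cdot)$, respectively. The coarse solution
operator is $T_l=J_l\mathbf A_l^{-1}J_l^*=R_lT$. Our aim is to estimate
$f(T)^2-f(T_l)^2$. We begin with the structure of the coarse spaces.

\begin{lemma}\label{lem:spaces}
If $c_0$ is small enough, then $\V=\W_0\supset\W_1\supset\dots\supset\W_L$,
$\V_{j-l}\subset\W_l$, and $n_l\le C4^{-l}N$. The matrix $\mathbf A_l$ and the
matrices of the inclusions of $\W_{l+1}$ and $\V_{j-l}$ in $\W_l$ have at most
$C4^{-l}N$ nonzero entries.
\end{lemma}

\begin{proof}
On each element of $\T_{j-l}$, a function of $\V_{j-l}$ is a polynomial of degree
at most $d\le2m-1$. Hence $\V_{j-l}\subset\W_l$ and $\W_0=\V$. If $L=0$ the rest
is clear, so assume $8^Lh\le c_0$.

Elements of $\T_{j-l}$ and their parents have diameter at most
$C2^lh\le Cc_04^{-l}\le\frac12 4^{-l}$. For $l<L$, the parent of a deep element is
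therefore deep. So each aggregate of level $l$ lies in one aggregate of level
$l+1$, and $\W_{l+1}\subset\W_l$.

A node whose owner is not deep lies within $2\cdot4^{-l}$ of $\Sigma$, and there
are at most $C4^{-l}N$ such nodes. There are at most $C2^{-ld}N\le C4^{-l}N$ deep
elements. Each aggregate carries a bounded number of basis functions, which gives
the bound on $n_l$.

Each aggregate also lies in one element of $\T_{j-l}$, so both inclusion matrices
have a bounded number of entries per row. Finally, $\mathbf A_l$ couples only
aggregates at distance at most $Ch$. A single node is that close to a bounded
number of aggregates, and a deep element to a bounded number of deep elements. So
at most $C4^{-l}N$ pairs of aggregates are coupled.
\end{proof}

Next, fix $\tau\in\T_0$ and pull functions back by $F_\tau$. Define
\[
\Lambda_t=\{\xi\in h\mathbb Z^d\cap\hat\tau:\ \dist(\xi,\partial\hat\tau)\ge t\},
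\qquad \|v\|_X^2=h^d\sum_{\xi\in X}v(\xi)^2 .
\]
Let $\partial_pv(\xi)=(v(\xi+he_p)-v(\xi))/h$, and let $\partial^\alpha$ denote
products of these forward differences. The following estimate is proved in
Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:int}
There is $C_0$ such that, for $C_0h\le r\le1$, $1\le k\le m$ and $|\alpha|\le2k$,
\[
\|\partial^\alpha T^ku\|_{\Lambda_r}\le Cr^{-|\alpha|}\|u\|\qquad\forall u\in\V .
\]
\end{lemma}

\begin{lemma}\label{lem:approx}
Let $\eta_l=64^lh$. If $c_0$ is small enough, then for $0\le l\le L$ and
$1\le k\le m$,
\begin{equation}\label{eq:approx}
\|(I-R_l)T^ku\|_A\le C\eta_l^{2k-1}\|u\|\qquad\forall u\in\V .
\end{equation}
\end{lemma}

\begin{proof}
Since $R_0=I$, we may assume $l\ge1$, so that $8^lh\le c_0$. Put $w=T^ku$. The
pullback of a deep element $\omega\subset\tau$ has distance at least $2r$ from
$\partial\hat\tau$, where $r=c_14^{-l}$ and $c_1\le1$ depends only on $\T_0$. It
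lies in a cell of the lattice $2^lh\mathbb Z^d$. Extend the fine lattice points of
this cell to a cube $Q$ with $q=2^l+2m$ points per side. For small $c_0$ we have
$r\ge C_0h$ and $\operatorname{diam}Q\le r$, hence $Q\subset\Lambda_r$. The cubes
belonging to different $\omega$ have bounded overlap.

For $|\alpha|\le2k$ consider the nonempty box
$Q_\alpha=\{\xi\in Q:\xi+h\alpha\in Q\}$. There is a polynomial $\pi$ of degree less
than $2k$ such that $\partial^\alpha(w-\pi)$ has mean zero on $Q_\alpha$ for all
$|\alpha|<2k$. Indeed, these conditions form a triangular system, because
$\partial^\alpha\xi^\mu=\alpha!\,\delta_{\alpha\mu}$ for $|\mu|\le|\alpha|$. For $g$
of mean zero, the discrete Poincar\'e inequality on a box reads
\[
\|g\|_{Q_\alpha}\le Cqh\sum_p\|\partial_pg\|_{Q_{\alpha+e_p}} .
\]
Applying it $2k$ times gives
\[
\|w-\pi\|_Q\le C(2^lh)^{2k}\sum_{|\alpha|=2k}\|\partial^\alpha w\|_Q .
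\]
For each deep $\omega$, replace $w$ by the corresponding $\pi$ at the nodes that
$\omega$ owns. The result belongs to $\W_l$. Summing squares over $\omega$ and
$\tau$ and using Lemma~\ref{lem:int}, we obtain
\[
\|(I-\Pi_l)w\|\le C(2^lh/r)^{2k}\|u\|\le C(8^lh)^{2k}\|u\| .
\]
By \eqref{eq:basic},
$\|(I-R_l)w\|_A\le\|(I-\Pi_l)w\|_A\le Ch^{-1}(8^lh)^{2k}\|u\|$. Finally,
$h^{-1}(8^lh)^{2k}=8^l(8^lh)^{2k-1}\le\eta_l^{2k-1}$.
\end{proof}

This fixes $c_0$. The next lemma is the source of the higher order: although
$T-T_l$ is only $O(\eta_l^2)$, the $m$-th powers of $T$ and $T_l$ are much closer.

\begin{lemma}\label{lem:power}
Let $\widetilde T$ be self-adjoint with $D=T-\widetilde T\ge0$. Suppose that
\[
\ip{DT^{k-1}u}{T^{k-1}u}^{1/2}\le b\,\eta^{2k-1}\|u\|
\qquad\text{for all }u\in\V,\ 1\le k\le m .
\]
Then $\|T^m-\widetilde T^m\|\le\bigl((1+b^2)^m-1\bigr)\eta^{2m}$.
\end{lemma}

\begin{proof}
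The hypothesis says that
$\|D^{1/2}T^k\|=\|T^kD^{1/2}\|\le b\,\eta^{2k+1}$ for $0\le k\le m-1$. The
expansion of $(T-D)^m-T^m$ has $\binom mi$ terms with exactly $i\ge1$ factors $D$.
Up to sign, such a term is
\[
T^{k_0}DT^{k_1}\cdots DT^{k_i}
=(T^{k_0}D^{1/2})(D^{1/2}T^{k_1})\prod_{p=2}^i(D^{1/2})(D^{1/2}T^{k_p}),
\]
where $k_0+\dots+k_i=m-i$. There are $2i$ brackets, so its norm is at most
$b^{2i}\eta^{2(m-i)+2i}=b^{2i}\eta^{2m}$. Summing over $i$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:f}
For $0\le l\le L$ we have $\|f(T)^2-f(T_l)^2\|\le C\eta_l^\nu$.
\end{proposition}

\begin{proof}
Galerkin orthogonality gives $\ip{(T-T_l)g}g=\|(I-R_l)Tg\|_A^2$, so that
$0\le T_l\le T$. Put $X=T^m$ and $Y=T_l^m$. Lemmas~\ref{lem:approx}
and~\ref{lem:power} yield
\[
\varepsilon:=\|X-Y\|\le C\eta_l^{2m}.
\]

In case (E), let $\gamma=2s/m\in(0,1]$. By the L\"owner--Heinz theorem,
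$0\le X\le X'$ implies $X^\gamma\le X'^\gamma$ \cite[Chapter V]{Bh}. Hence
$X^\gamma\le(Y+\varepsilon I)^\gamma\le Y^\gamma+\varepsilon^\gamma I$, and the same
holds with $X$ and $Y$ exchanged. Thus
$\|T^{2s}-T_l^{2s}\|\le\varepsilon^\gamma\le C\eta_l^{4s}$.

In case (P), $f(t)^2=\psi(t^m)$, where $\psi(x)=\exp(-2t_*x^{-1/m})$ for $x>0$ and
$\psi(x)=0$ for $x\le0$. This function is smooth. The spectra of $X$ and $Y$ lie
in a fixed bounded interval, so after a cutoff we may assume
$\psi\in C_c^\infty(\R)$. Write $\psi(x)=\int e^{\mathrm itx}\widehat\psi(t)\,dt$.
Duhamel's formula gives $\|e^{\mathrm itX}-e^{\mathrm itY}\|\le|t|\varepsilon$, and
therefore
$\|\psi(X)-\psi(Y)\|\le\varepsilon\int|t\widehat\psi(t)|\,dt\le C\eta_l^{2m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The bound on $n_l$ is in Lemma~\ref{lem:spaces}. Since $J_l$ is an isometry and
$f(0)=0$, we have $f(T_l)^2=J_l\mathbf FJ_l^*$. Therefore
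\[
G-M_l=PB\bigl(f(T)^2-f(T_l)^2\bigr)BP^*,\qquad \|G-M_l\|\le C\eta_l^\nu .
\]
If $X,Y\ge\beta I$ and $\varepsilon=\|X-Y\|$, then
$X\le Y+\varepsilon I\le(1+\varepsilon/\beta)Y$, and likewise with $X$ and $Y$
exchanged. So
\begin{equation}\label{eq:pert}
d_\sigma(X,Y)\le\ln\bigl(1+\|X-Y\|/\beta\bigr),
\end{equation}
and \eqref{eq:main} follows. For the last assertion take the smallest $l$ with
$C4^{-l}\le\theta$. Then $l\le L$ as soon as $h\le c_08^{-l}$.

(ii) By \eqref{eq:basic}, $BT^{2s}B\ge ch^{4s}I$. Hence
$G^{-1}\le(\beta+ch^{4s})^{-1}I$. The rank condition provides $u\ne0$ with
$Su=\beta^{-1}u$, and for this vector
$\ip{Su}u/\ip{G^{-1}u}u\ge1+ch^{4s}/\beta$.
\end{proof}

\section{Analysis of the multigrid preconditioner}\label{sec:mg}
Throughout this section $f(t)=t$ and $m=2$. The first lemma is the usual error
recursion of full multigrid \cite{Ha}, applied to a symmetrized sweep.
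Symmetrization makes the defect nonnegative, as Lemma~\ref{lem:power} requires.

\begin{lemma}\label{lem:sweep}
Let $\U_0\supset\dots\supset\U_n$ be subspaces of $\V$ with $a$-orthogonal
projectors $Q_i$. Let $\mathcal C_i$ be self-adjoint with range in $\U_i$, and
suppose that $E_i=I-\mathcal C_iA$ satisfies $\|E_iv\|_A\le\varrho\|v\|_A$ for
$v\in\U_i$. Let $\widetilde Tg$ be the result of starting from $y=0$ and performing
\[
y\leftarrow y+\mathcal C_i(g-Ay)\qquad\text{for }i=n,\dots,1,0,0,1,\dots,n .
\]
Then $\widetilde T$ is self-adjoint, $\widetilde T\le T$, and
\begin{equation}\label{eq:sweep}
\ip{(T-\widetilde T)g}g^{1/2}\le
\sum_{i=0}^n\varrho^i\|(I-Q_i)Tg\|_A+\varrho^{n+1}\|Tg\|_A .
\end{equation}
\end{lemma}

\begin{proof}
We have $T-\widetilde T=E_n\cdots E_0E_0\cdots E_nT$, and each $E_i$ is
$a$-symmetric. With $E=E_0\cdots E_n$ this gives
$\ip{(T-\widetilde T)g}{g'}=a(ETg,ETg')$, which proves the first two claims.

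Put $x_{n+1}=Tg$ and $x_i=E_ix_{i+1}$. Since $x_{i+1}-Tg\in\U_i$, we have
$(I-Q_i)x_{i+1}=(I-Q_i)Tg$. Also $\mathcal C_iA(I-Q_i)=0$, because
$\ip{\mathcal C_iAv}z=a(v,\mathcal C_iz)$. Hence
\[
x_i=(I-Q_i)Tg+E_iQ_ix_{i+1},\qquad
\|x_i\|_A\le\|(I-Q_i)Tg\|_A+\varrho\|x_{i+1}\|_A .
\]
Iterating this bounds $x_0=ETg$ as claimed.
\end{proof}

Step $i$ of the sweep is carried out in the coordinates of $\U_i$, with its
Galerkin matrix. In the first half one restricts $g$ to all levels and prolongs
the iterate. In the second half one restricts the residual from level to level and
adds up the corrections at the end. Each level thus needs two applications of
$\mathcal C_i$ and a bounded number of transfers and matrix products.

Let $T^{(i)}g\in\V_i$ solve $a(T^{(i)}g,z)=\ip gz$ for all $z\in\V_i$. We use two
published facts, neither of which needs \eqref{eq:reg}.
\begin{enumerate}
\item[(F1)] The BPX preconditioner is a self-adjoint operator $H_i$ with range in
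$\V_i$ and $cT^{(i)}\le H_i\le CT^{(i)}$. It maps a level-$i$ load vector to
level-$i$ coefficients in $O(N_i)$ operations \cite{BPX,Os}.
\item[(F2)] For $v\in\V$ and $i\le j$ there is $v_c\in\V_i$ with
$\|v_c\|_A+h_i^{-1}\|v-v_c\|\le C\|v\|_A$ \cite{SZ}.
\end{enumerate}

\begin{proposition}\label{prop:That}
\leavevmode
\begin{enumerate}
\item[(i)] There is a self-adjoint $\widehat T$, applicable in $O(N)$ operations,
with $\|T^2-\widehat T^{\,2}\|\le Ch^4$.
\item[(ii)] If \eqref{eq:reg} holds, then for $0\le i\le j$ there is a self-adjoint
$\widehat T_i$ with range in $\V_i$ and $\|T-\widehat T_i\|\le Ch_i^2$. It maps a
level-$i$ load vector to level-$i$ coefficients in $O(N_i)$ operations.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) On $\W_l$ we use the preconditioner $\mathcal B_l=h^2\Pi_l+H_{j-l}$. We claim
that
\begin{equation}\label{eq:Bl}
c4^{-l}T_l\le\mathcal B_l\le CT_l .
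\end{equation}
The upper bound follows from $\mathbf A_l\le Ch^{-2}\mathbf I$, from (F1), and from
$T^{(j-l)}\le T_l$. For the lower bound, let $v\in\W_l$ and take
$v_c\in\V_{j-l}\subset\W_l$ from (F2). Then
\begin{align*}
\ip gv=\ip{\Pi_lg}{v-v_c}+\ip g{v_c}
&\le C\bigl(2^lh\|\Pi_lg\|+\ip{T^{(j-l)}g}g^{1/2}\bigr)\|v\|_A\\
&\le C2^l\ip{\mathcal B_lg}g^{1/2}\|v\|_A .
\end{align*}
The choice $v=T_lg$ proves \eqref{eq:Bl}.

So the $a$-symmetric operator $\mathcal B_lA$ on $\W_l$ has its spectrum in
$[c4^{-l},C]$. Let $\varrho=64^{-3}/2$. A scaled Chebyshev polynomial $p_l$ of
degree $O(2^l)$ satisfies $p_l(0)=1$ and $|p_l|\le\varrho$ on this interval. Define
$\mathcal C_l$ by $I-\mathcal C_lA=p_l(\mathcal B_lA)$. It is a polynomial in
$\mathcal B_lA$ times $\mathcal B_l$, so it is self-adjoint with range in $\W_l$.
Let $\widehat T$ be the sweep of Lemma~\ref{lem:sweep} over $\W_0,\dots,\W_L$. By
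Lemma~\ref{lem:spaces} and (F1), it costs at most
$C\sum_l2^l4^{-l}N\le CN$ operations.

Since $8^{L+1}h>c_0$, we have $\varrho^{L+1}\le8^{-6(L+1)}\le Ch^6$. For $k=1,2$,
\eqref{eq:sweep} and \eqref{eq:approx} now give
\[
\ip{(T-\widehat T)T^{k-1}u}{T^{k-1}u}^{1/2}
\le C\Bigl(\sum_{l=0}^L\varrho^l(64^lh)^{2k-1}+h^6\Bigr)\|u\|
\le Ch^{2k-1}\|u\| .
\]
Lemma~\ref{lem:power} with $\eta=h$ finishes the proof of (i).

(ii) Let $\widehat T_i$ be the sweep over $\U_k=\V_{i-k}$, $0\le k\le i$, with
$\varrho=1/4$. By (F1), a bounded number of Chebyshev steps preconditioned by
$H_{i-k}$ provides $\mathcal C_k$. The cost is therefore $O(N_i)$.

By norm equivalence, there is $\tilde g\in\V$ with
$\ip gz=\int_\Omega\tilde gz$ for all $z\in\V$ and $\|\tilde g\|_{L^2}\le C\|g\|$.
Let $y$ solve the continuous problem with right-hand side $\tilde g$. Then $Tg$ and
$Q_kTg$ are its Ritz projections onto $\V$ and $\V_{i-k}$. By \eqref{eq:reg} and
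interpolation,
\[
\|(I-Q_k)Tg\|_A\le\|y-Q_kTg\|_A\le C2^kh_i\|g\| .
\]
Now \eqref{eq:sweep} gives $0\le T-\widehat T_i\le Ch_i^2I$.
\end{proof}

We also need the quadratic convergence of the Newton step, which is known from
\cite{DD}.

\begin{lemma}\label{lem:newton}
Let $X,Y$ be self-adjoint and positive definite with
$\epsilon=d_\sigma(X,Y^{-1})\le1/4$. Then $2X-XYX$ is self-adjoint and positive
definite, and $d_\sigma(2X-XYX,Y^{-1})\le2\epsilon^2$.
\end{lemma}

\begin{proof}
The eigenvalues $\lambda$ of $Y^{1/2}XY^{1/2}$ satisfy
$|1-\lambda|\le e^\epsilon-1\le1.14\,\epsilon$. Those of $Y^{1/2}(2X-XYX)Y^{1/2}$
are $1-t$ with $t=(1-\lambda)^2\le1.3\,\epsilon^2<0.1$. Finally,
$-\ln(1-t)\le t/(1-t)\le2\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mg}]
\emph{Accuracy.} The number $\ip{Gu}u^{1/2}$ is the norm of the pair
$(TBP^*u,\sqrt\beta\,u)$, and similarly for $G_i$ with $\widehat T_i$ in place of
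$T$. The two norms differ by at most $Ch_i^2\|u\|$, and each is at least
$\sqrt\beta\|u\|$. This gives the first of the estimates
\[
d_\sigma(G_i,G)\le\epsilon_i:=C_1h_i^2/\sqrt\beta,\qquad
d_\sigma(\widehat G,G)\le C_2h^4/\beta .
\]
The second follows from Proposition~\ref{prop:That}(i) and \eqref{eq:pert}. Choose
$\delta$ so that $C_1\delta\le1/162$ and $(2C_1+C_2\delta)\delta\le1/4$.

We claim that $Z_i$ is positive definite and
$d_\sigma(Z_i,G^{-1})\le2\epsilon_i$ for $i_0\le i\le j$. This is clear for
$i=i_0$. If it holds for $i-1$, then
$d_\sigma(Z_{i-1},G_i^{-1})\le2\epsilon_{i-1}+\epsilon_i=9\epsilon_i\le1/4$.
Lemma~\ref{lem:newton} gives
$d_\sigma(Z_i,G_i^{-1})\le162\,\epsilon_i^2\le\epsilon_i$, and the claim follows.

Consequently
$d_\sigma(Z_j,\widehat G^{-1})\le(2C_1+C_2\delta)h^2/\sqrt\beta\le1/4$. One more use
of Lemma~\ref{lem:newton} shows that $Z$ is positive definite and
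\[
d_\sigma(Z,G^{-1})\le\bigl(2(2C_1+C_2\delta)^2+C_2\bigr)h^4/\beta .
\]

\emph{Cost.} All the $Z_i$ act on $\Vin$, so we must show that the recursion can be
run on coarse vectors. Let $I_i:\R^{N_i}\to\V$ map nodal coefficients to functions
of $\V_i$. Let $\mathbf p_i$ be the usual prolongation, so that
$I_{i-1}=I_i\mathbf p_i$. Write $\widehat T_i=I_i\mathbf T_iI_i^*$ and set
\[
U_i=PBI_i,\qquad \mathbf D_i=U_i^*U_i,\qquad
\mathbf X_i=\beta^{-1}\mathbf T_i(I_i^*I_i)\mathbf T_i .
\]
Then $G_i=\beta(I+U_i\mathbf X_iU_i^*)$. The matrices $\mathbf D_i$ and $I_i^*I_i$
have a bounded number of entries per row. Hence $\mathbf D_i$ and $\mathbf X_i$ can
be applied in $O(N_i)$ operations.

We claim that $Z_i=\beta^{-1}(I-U_i\mathbf Y_iU_i^*)$, where
$\mathbf Y_{i_0}=(\mathbf I+\mathbf X_{i_0}\mathbf D_{i_0})^{-1}\mathbf X_{i_0}$ and
\begin{equation}\label{eq:Y}
\mathbf Y_i=\mathbf Y\mathbf D_i\mathbf Y
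+(\mathbf I-\mathbf Y\mathbf D_i)\mathbf X_i(\mathbf I-\mathbf D_i\mathbf Y),
\qquad \mathbf Y=\mathbf p_i\mathbf Y_{i-1}\mathbf p_i^T .
\end{equation}
For $i=i_0$ this is the identity used in \eqref{eq:S}. For the induction step put
$\Phi=\beta Z_{i-1}=I-U_i\mathbf YU_i^*$. Then
\[
\beta Z_i=2\Phi-\Phi^2-(\Phi U_i)\mathbf X_i(\Phi U_i)^*,
\]
with $2\Phi-\Phi^2=I-U_i\mathbf Y\mathbf D_i\mathbf YU_i^*$ and
$\Phi U_i=U_i(\mathbf I-\mathbf Y\mathbf D_i)$. This proves \eqref{eq:Y}.

To apply $\mathbf Y_i$ to a vector $\mathbf r$, compute
\[
\mathbf t=\mathbf Y\mathbf r,\qquad
\mathbf z=\mathbf X_i(\mathbf r-\mathbf D_i\mathbf t),\qquad
\mathbf Y_i\mathbf r=\mathbf z+\mathbf Y\mathbf D_i(\mathbf t-\mathbf z).
\]
This takes two applications of $\mathbf Y_{i-1}$ and $O(N_i)$ further operations.
An application of $Z$ uses $Z_j$ twice and $\widehat G$ once, and $\widehat G$ costs
$O(N)$. So level $i$ is visited $2^{j-i+1}$ times. Since $d\ge2$, the work apart
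from the solves with $\mathbf I+\mathbf X_{i_0}\mathbf D_{i_0}$ is at most
$C\sum_{i\le j}2^{j-i}2^{-d(j-i)}N\le CN$.
\end{proof}

\begin{remark}
When the inactive set changes, only the $\mathbf D_i$ and the coarsest matrix
change. The $\mathbf D_i$ are recomputed in $O(N)$ operations from
$\mathbf D_{i-1}=\mathbf p_i^T\mathbf D_i\mathbf p_i$.
\end{remark}

\section{Further remarks}\label{sec:rem}
We explain what can and cannot be done for a black-box operator $K\ne0$ that is
only known to satisfy \cite[Condition 2.1]{D}. In particular,
\[
\|Ku\|_{H^2}\le C\|u\|_{L^2},\qquad
\|(K-K_i)u\|_{H^k}\le Ch_i^{2-k}\|u\|_{L^2}\quad(u\in\V_i,\ k=0,1).
\]

First, order two cannot be exceeded throughout this class by a preconditioner built
only from the meshes, $\beta$, the inactive set and $K_0,\dots,K_{j-1}$. Replacing
$K_j$ by $(1+h^2)K_j$ preserves the condition, with a larger constant independent
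of $j$, and leaves such a preconditioner unchanged. Take all nodes inactive,
$\beta\le1$, and $j$ so large that $\lambda=\|K_j\|^2\ge c$. Testing with a leading
eigenvector of $K_j^*K_j$ shows that the two Hessians have distance at least
$\ln(1+2h^2\lambda/(\beta+\lambda))\ge ch^2$. The preconditioner is therefore at
distance at least $ch^2/2$ from the inverse of one of them.

Second, fourth order is attainable throughout the class by a standard low-rank
approximation, if an expensive setup is accepted. Let $\Pi$ be the orthogonal
projector onto $\V_{j-1}$. For $u\in\V$ we have $Ku\in H^2\cap H_0^1$, since
$K_iu\to Ku$ in $H^1$. Comparing $K_ju$ with the coarse interpolant of $Ku$ gives
$\|(I-\Pi)K_j\|\le Ch^2$. Thus $M=\beta I+PK_j^*\Pi K_jP^*$ satisfies
$0\le G-M\le Ch^4I$, and \eqref{eq:pert} yields \eqref{eq:new} for $S=M^{-1}$.
However, forming $\Pi K_j$ takes $N_{j-1}$ fine-grid solves and produces a dense
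matrix. Under Condition~\ref{cond}, Theorem~\ref{thm:main} needs no fine-grid solve
and has sparse transfers.

\section{Conclusions}\label{sec:concl}
For symmetric elliptic state equations with piecewise smooth coefficients on
uniformly refined meshes, the bound \eqref{eq:old} can be replaced by
$Ch^4/\beta$, uniformly in the inactive set. This order is sharp for coarse-space
corrections of $\beta^{-1}I$. Under $H^2$-regularity it is also attained by a
multigrid method whose cost is linear for fixed $\beta$. The results are asymptotic:
our bounds on the constants are large, and we report no numerical experiments. We
have not treated nonsymmetric state equations or meshes that are unstructured on
the finest scale, and the fractional and parabolic results are two-grid results
only.

\appendix
\section{Interior estimates for the discrete solution operator}\label{sec:app}
We prove Lemma~\ref{lem:int} by the method of difference quotients (compare
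\cite{TW,NS}), keeping track of the dependence on $r$. We work on $\hat\tau$ with the
coefficients $\hat\kappa=(F_\tau')^{-1}(\kappa\circ F_\tau)(F_\tau')^{-T}$ and
$\hat\kappa_0=\kappa_0\circ F_\tau$. All stencils below have radius $O(h)$. We take
$C_0$ so large that this radius is less than $\rho/3$, where $\rho=r/(2m^2)$.

\emph{Step 1: the form of $A$.} By a difference operator of order $n$ we mean a sum
of boundedly many terms $b(\xi)(\partial^\mu v)(\xi+h\gamma)$ with $|\mu|\le n$,
where the shifts $\gamma\in\mathbb Z^d$ are bounded and the differences of $b$ of
each fixed order are bounded uniformly in $h$. We show that $A$ has order two away
from $\partial\hat\tau$.

Let $\phi$ be the nodal function of the origin on the unit lattice, so that
$\int\phi=1$. Then
$(Av)(\xi)=h^{-2}\sum_{\gamma\in\{-1,0,1\}^d}g_\gamma(\xi)v(\xi+h\gamma)$, where
\[
g_\gamma(\xi)=\int\bigl[\hat\kappa(\xi+hy)\nabla\phi(y-\gamma)\cdot\nabla\phi(y)
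+h^2\hat\kappa_0(\xi+hy)\phi(y-\gamma)\phi(y)\bigr]dy .
\]
By telescoping, $v(\xi+h\gamma)-v(\xi)-h\sum_p\gamma_p\partial_pv(\xi)$ equals $h^2$
times a fixed combination of shifted second differences of $v$. After this
substitution, the coefficients of the second differences in $Av$ are fixed
combinations of the $g_\gamma$. On the support of $\phi$ we have
$\sum_\gamma\phi(y-\gamma)=1$ and $\sum_\gamma\gamma_p\phi(y-\gamma)=y_p$. With an
integration by parts, the coefficients of $v(\xi)$ and $\partial_pv(\xi)$ are
therefore
\begin{align*}
h^{-2}\sum_\gamma g_\gamma(\xi)&=\int\hat\kappa_0(\xi+hy)\phi(y)\,dy,\\
h^{-1}\sum_\gamma\gamma_pg_\gamma(\xi)&=\int\bigl[-\operatorname{div}
(\hat\kappa e_p)(\xi+hy)+hy_p\hat\kappa_0(\xi+hy)\bigr]\phi(y)\,dy .
\end{align*}
All these coefficients have derivatives in $\xi$ that are bounded uniformly in $h$.
So $A$ has order two. The product rule
$\partial_p(bv)=b\,\partial_pv+(\partial_pb)\,v(\cdot+he_p)$ then shows that the
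commutator $[A,\partial^\alpha]$ has order $|\alpha|+1$.

\emph{Step 2: compactly supported functions.} Let $v$ be supported in
$\Lambda_{r/2}$. Put $|v|_n=\sum_{|\mu|\le n}\|\partial^\mu v\|_{h\mathbb Z^d}$, and
let $(\cdot,\cdot)_h$ be the inner product of $\|\cdot\|_{h\mathbb Z^d}$. The
coordinate edges of the lattice are edges of the mesh. Ellipticity therefore gives
$\sum_p|\partial_pz|_0^2\le C(Az,z)_h$ for $z=\partial_qv$. Summation by parts and
Step 1 yield
\[
\sum_p|\partial_p\partial_qv|_0^2
\le C\bigl(\partial_qAv+[A,\partial_q]v,\ \partial_qv\bigr)_h
\le C|v|_2\bigl(|Av|_0+|v|_1\bigr).
\]
Summing over $q$ and adding $|v|_1^2\le|v|_2|v|_1$, we obtain
\begin{equation}\label{eq:H2}
|v|_2\le C\bigl(|Av|_0+|v|_1\bigr).
\end{equation}

\emph{Step 3: localization.} For $w\in\V$ put
$\mathcal N_n(w,t)=\sum_{|\mu|\le n}r^{|\mu|}\|\partial^\mu w\|_{\Lambda_t}$. We claim
that, for $0\le n\le2m-2$ and $t\ge r/2$,
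\begin{equation}\label{eq:step}
\mathcal N_{n+2}(w,t+\rho)\le C\bigl(\mathcal N_n(Aw,t)+\mathcal N_{n+1}(w,t)\bigr).
\end{equation}
Choose a smooth cutoff $\chi$ supported in $\hat\tau$, equal to one at distance at
least $t+2\rho/3$ from $\partial\hat\tau$ and to zero at distance at most $t+\rho/3$,
with derivatives of order $k$ bounded by $Cr^{-k}$. For $|\alpha|=n$ let
$v=\chi\partial^\alpha w$. Then
\[
Av=\chi\partial^\alpha Aw+\chi[A,\partial^\alpha]w+[A,\chi]\partial^\alpha w .
\]
A shift changes $\chi$ by $O(h/r)$, and $h$ times a second difference is a
difference of two first differences. With the product rule, this shows that
$[A,\chi]z$ is a sum of shifted first differences of $z$ with coefficients
$O(r^{-1})$ and of shifted values of $z$ with coefficients $O(r^{-2})$. In both
commutator terms, differences of $w$ are evaluated only at points of $\Lambda_t$.
Since $r\le1$, it follows that
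\[
r^{n+2}\bigl(|Av|_0+|v|_1\bigr)
\le C\bigl(\mathcal N_n(Aw,t)+\mathcal N_{n+1}(w,t)\bigr).
\]
On $\Lambda_{t+\rho}$ the second differences of $v$ and of $\partial^\alpha w$ agree.
So \eqref{eq:H2} proves \eqref{eq:step}.

\emph{Step 4: induction.} Let $w_k=T^ku$, so that $Aw_k=w_{k-1}$. By
\eqref{eq:basic}, $\|w_k\|_A^2=\ip{w_{k-1}}{w_k}\le C\|u\|^2$ for $1\le k\le m$.
Hence $\mathcal N_1(w_k,r/2)\le C\|u\|$. We show that
\[
\mathcal N_{2k}(w_k,\,r/2+k^2\rho)\le C\|u\|,\qquad0\le k\le m .
\]
For $k=0$ this is immediate. If it holds for $k-1$, apply \eqref{eq:step} to $w_k$
successively with $n=0,1,\dots,2k-2$. These $2k-1$ steps increase the distance from
$r/2+(k-1)^2\rho$ to $r/2+k^2\rho$ and give the claim for $k$. Since
$k^2\rho\le r/2$, Lemma~\ref{lem:int} follows.\qed

\end{document}
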